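# Noisy ICA Is Hard Without a Condition Number, and Implications for Gaussian Mixtures and Linear Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $y=Ax+\eta$, where $A$ is an unknown $n\times n$ matrix, $x$ is uniform on $\{\pm1\}^n$ and $\eta$ is Gaussian. Arora, Ge, Moitra and Sachdeva showed that this distribution can be learned in polynomial time when $A$ is well conditioned. Polynomially many samples suffice for every bounded $A$, so one might expect the conditioning to matter only for identifying $A$. We show that it is a computational necessity. Assuming the polynomial hardness of Learning Parity with Noise at a constant noise rate, no polynomial-time algorithm can output a sampler of any kind that is within total variation distance $1-1/\mathrm{poly}(n)$ of the data distribution. This holds even if the entries of $A$ lie in $[0,1]$ and the noise is known to be standard Gaussian. Thus a generative model can be impossible to imitate even though it has no nonlinearity. Our main tool is an embedding of noisy parities into linear images of the hypercube, which can be applied and undone without knowing the parity or the exact noise rate.

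## 1 Introduction

We prove a computational lower bound for one of the simplest latent variable models. For a real matrix $A$, let $P_A$ be the distribution of
$$y=Ax+\eta,$$
where $x$ is a vector of independent uniform signs and $\eta$ is an independent standard Gaussian vector. We are given samples from $P_A$ for an unknown $A\in[0,1]^{n\times n}$, and we wish to produce more of them.

Statistically this is easy. Conditioning on $x$ gives
$$\mathrm{KL}(P_A\,\|\,P_{A'})\le \tfrac12\|A-A'\|_F^2. \tag{1}$$
So a minimum distance estimator [Yat] over a grid of matrices learns $P_A$ to total variation distance $\epsilon$ from $O(n^2\log(n/\epsilon)/\epsilon^2)$ samples. The question is whether this can be done efficiently. Arora, Ge, Moitra and Sachdeva [AGMS] described three readings of the model, and the question is basic in each.

The first is *Independent Component Analysis* (ICA). Building on Frieze, Jerrum and Kannan [FJK], the algorithm of [AGMS] recovers $A$ in time that grows polynomially with $1/\sigma_{\min}(A)$, the reciprocal of the smallest singular value. Later algorithms allow more sources than dimensions, but need a tensor power of $A$ to be well conditioned [GVX]. Some such hypothesis is needed to identify parameters, because very different ICA models can be exponentially close as distributions [ABGRV]. That obstruction says nothing about learning the distribution, since either model would then be a correct answer.

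The second reading is as a *mixture of $2^n$ spherical Gaussians* with only $n^2$ parameters. For general mixtures there are statistical query lower bounds [DKS] and lattice-based lower bounds [BRST, GVV]. Their hard instances have very thin components with centers on a line. The lattice reductions also need a hypothesis whose density can be evaluated. Here the components are spherical, the weights are equal, and the centers are a linear image of a cube.

The third reading is as the decoder of an *autoencoder* with independent binary codes. For a generative model, the natural hypothesis is a sampler. Kearns et al. [KMRRSS] distinguished samplers from density evaluators. They used noisy parities to rule out learning an evaluator, and pseudorandom functions to rule out learning a sampler for general circuits. Chen, Li and Li [CLL] proved a statistical query lower bound for generators with one hidden layer of ReLUs. Risteski and Vuong [RV] proved that learning a sampler is hard for Ising models that encode a signature scheme. These constructions rely on nonlinear gates or on interactions between variables. To our knowledge, no such lower bound was known for a linear map of independent bits.

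### 1.1 Our results and techniques

For $s\in\mathbb F_2^r$ and $\theta\in(0,1)$, let $\mathrm{LPN}(s,\theta)$ be the law of $(a,\langle a,s\rangle+e)$. Here $a$ is uniform in $\mathbb F_2^r$, and $e$ is an independent bit with *bias* $\mathbf E(-1)^e=\theta$. The standard **LPN assumption** says that for some constant $\theta^*\in(0,1)$, no randomized polynomial-time algorithm recovers $s$ from samples of $\mathrm{LPN}(s,\theta^*)$ with probability $2/3$, for all large $r$ and all $s$.

**Theorem 1.1 (Main, informally).** *Under the LPN assumption, no polynomial-time algorithm can, for every $A\in[0,1]^{n\times n}$, use samples of $P_A$ to construct a sampler within total variation distance $1-1/\mathrm{poly}(n)$ of $P_A$.*

The sampler may be another linear model, a deep network, a diffusion model or any other efficient procedure. It follows that polynomial dependence on $1/\sigma_{\min}(A)$, as in [AGMS], is unavoidable even for learning the distribution (Corollary 3.4).

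The proof has to overcome three obstacles.

First, a linear model exposes its columns through its cumulants. This is how ICA breaks certain lattice signatures [NR]. The known defense is to use a distribution that depends on the lattice and not on its basis [GPV], and we achieve a similar effect within the linear model. We choose the columns from a secret hyperplane modulo 2 so that their low moments do not depend on the hyperplane. A binomial blur then suppresses the higher moments.

Second, we must simulate label noise of an unknown rate using fair signs. We build a one-dimensional family of signed sums in which the amplitude of one Fourier peak varies while the rest of the distribution stays essentially fixed. This gives an encoder from noisy parities to linear models, and a decoder that undoes it with almost no loss of bias.

Third, the learner only returns more samples, and we cannot check them without the secret. We force it to be accurate by concealing the real instance among instances whose secrets we know, a form of cut-and-choose. We then feed the learner its own output repeatedly, eliminating one coordinate of the secret at a time. Elimination in rounds is familiar from [BKW], and chaining an adversary on its own output has been used for lattice problems [ALP]. The difficulty is that the error in one output is far too large for a union bound over the next training set. We use a random linear change of variables to make the outputs nearly independent again in every round.

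## 2 Hiding a parity and tuning its noise

Fix an even constant $k\ge16$. Let $D$ be large, and put
$$d=D+1,\qquad R=d^{10k},\qquad J=\lceil\ln d\rceil .$$
Implied constants may depend on $k$, and *negligible* means $D^{-\omega(1)}$. Distances between distributions are in total variation. We write $\mathrm{Bin}(j)$ for a sum of $j$ fair bits and $\mathbf e_1,\dots,\mathbf e_d$ for the unit vectors.

### 2.1 Hiding a hyperplane

Call $h\in\mathbb F_2^d$ *admissible* if $h=0$ or its Hamming weight exceeds $k$. Let $\nu$ be the least integer with $2^\nu>(d+1)^k$. We start with a variant of the usual linear construction of $k$-wise independent spaces.

**Lemma 2.1.** *For each admissible $h$ there is a list $\mathcal A_h$ of $d2^\nu$ vectors in $\{0,1\}^d$ whose span modulo 2 is $h^\perp$, such that any $k$ coordinates of a random member are independent fair bits. The list $\mathcal A_0$ can be built in polynomial time and contains every $\mathbf e_j$.*

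**Proof.** Let $G\in\mathbb F_2^{d\times\nu}$ have independent uniform columns in $h^\perp$. The indicator of a nonempty set of at most $k$ rows is neither $0$ nor $h$, so the sum of those rows is uniform. There are at most $(d+1)^k<2^\nu$ such sets. Hence for some $G$, every $k$ rows are linearly independent. When $h=0$, such rows can be chosen greedily.

Take $v_1,\dots,v_d$ spanning $h^\perp$, with $v_j=\mathbf e_j$ when $h=0$. List the vectors $Gu+v_j \bmod 2$ for $u\in\mathbb F_2^\nu$ and $j\le d$. ∎

Using independent variables $B_a\sim\mathrm{Bin}(k+1)$ and $U_1,\dots,U_d\sim\mathrm{Bin}(R)$, define the integer vectors
$$W_h=\sum_{a\in\mathcal A_h}B_a\,a,\qquad Z_h=W_h+2U .$$
The residue $Z_h\bmod2$ is uniform on $h^\perp$. The next lemma says that $Z_h$ reveals almost nothing else about $h$.

**Lemma 2.2 (Hiding Lemma).** *For admissible $h$ and $v\in h^\perp$, the law of $Z_h$ given $Z_h\equiv v \pmod 2$ is within $R^{-k/4}$ of the law of $Z_0$ given $Z_0\equiv v\pmod 2$.*

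**Proof.** For $j\le k$, the $j$th cumulant tensor of $W_h$ is a fixed multiple of $\sum_{a\in\mathcal A_h}a^{\otimes j}$. By Lemma 2.1 it does not depend on $h$. So the moments of $W_h$ of degree at most $k$ do not depend on $h$.

The parities of the $B_a$ are jointly independent of any $k$ of the underlying bits, since each $B_a$ has $k+1$ bits. Conditioning on $W_h\equiv v$ therefore leaves those moments unchanged. Under this conditioning write $W_h=v+2u$, with $v\in\{0,1\}^d$. Then $u$ is a nonnegative integer vector with
$$\|u\|_1\le H:=(k+1)d^22^\nu=O(d^{k+2}),$$
and its moments of degree at most $k$ are the same for $h$ as for $0$.

It remains to compare the laws of $u+U$. Let $p_U$ be the mass function of $U$, and let $\Delta_j$ be translation by $\mathbf e_j$ minus the identity. The translate of $p_U$ by $u$ is
$$\prod_j(1+\Delta_j)^{u_j}p_U=\sum_{\alpha}\binom u\alpha\Delta^\alpha p_U ,$$
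where $\alpha$ ranges over multi-indices. The terms with $|\alpha|\le k$ have the same expectation for $h$ and for $0$.

By unimodality, the first difference of the mass function of $\mathrm{Bin}(R')$ has $\ell_1$ norm at most $2/\sqrt{R'}$. For $1\le\alpha_j\le H$, split $\mathrm{Bin}(R)$ into $\alpha_j$ binomials with at least $R/(2H)$ trials each, and apply one difference to each. This gives $\|\Delta^\alpha p_U\|_1\le(8H/R)^{|\alpha|/2}$.

Also $\sum_{|\alpha|=j}\binom u\alpha\le H^j$, and $8H^3\le\sqrt R$ for large $D$. So for both $h$ and $0$, the remaining terms have total norm at most $\sum_{j>k}R^{-j/4}\le R^{-k/4}$. ∎

### 2.2 Tuning the noise

The parity of an integer is visible at frequency $\pi$. We want to rescale a characteristic function near $\pi$ while leaving it unchanged near $0$. We do this by moving along a curve of solutions to moment constraints, a device also used in [CLL].

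**Lemma 2.3.** *There are $m\in\mathbb N$ and $\lambda_0\in(0,\frac12]$, depending only on $k$, with the following property. For every $\lambda\in[1-\lambda_0,1]$ there are $w_1(\lambda),\dots,w_m(\lambda)\in(0,\frac12)$, rational when $\lambda=1$, such that $\psi_\lambda(\omega)=\prod_i\cos(w_i(\lambda)\omega)$ satisfies, uniformly in $\lambda$,*
$$\psi_\lambda(\omega)-\psi_1(\omega)=O(|\omega|^k),\qquad \psi_\lambda(\omega)-\lambda\psi_1(\omega)=O(|\omega-\pi|^k).$$

**Proof.** Let $\Lambda=\log\cos$. On $(0,\frac12)$ consider the functions
$$w^j\quad(j\text{ even},\ 2\le j<k),\qquad G_j(w)=w^j\Lambda^{(j)}(\pi w)\quad(0\le j<k),$$
and let $m$ be their number. Their derivatives are linearly independent. Indeed, $G_j'$ extends meromorphically with a pole of order exactly $j+1$ at $\frac12$, and the other derivatives are distinct monomials. So there are $m$ points $w_i(1)$ at which the matrix of derivatives is nonsingular. By continuity they can be taken rational.

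Sum each function over the $m$ points. By the inverse function theorem, for $\lambda$ near 1 we can move the points so that $\sum_iG_0(w_i)$ changes by $\log\lambda$ and the other sums stay fixed.

The $j$th derivative of $\log\psi_\lambda$ is $\Lambda^{(j)}(0)\sum_iw_i^j$ at $0$ and $\sum_iG_j(w_i)$ at $\pi$. Moreover $\Lambda^{(j)}(0)=0$ when $j$ is zero or odd. So the two differences vanish to order $k$ at the stated points. Their $k$th derivatives are bounded by $2m^k$, which gives uniformity. ∎

With $\eta_0\sim N(0,1)$ and independent uniform signs $x_{ij},x'_i$, define
$$\xi_\lambda=\eta_0+\sum_{j=2}^J\sum_{i=1}^k\frac{x_{ij}}{2j}+\sum_{i=1}^m w_i(\lambda)x_i' .$$
Let $f_\lambda$ be its density. Its characteristic function is
$$\varphi_\lambda(\omega)=e^{-\omega^2/2}\,\psi_\lambda(\omega)\prod_{j=2}^J\cos^k\!\Big(\frac{\omega}{2j}\Big).$$
The last product removes unwanted harmonics: it vanishes to order at least $k$ at $j\pi$ whenever $2\le|j|\le J$.

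Let $B=\mathrm{Bin}(k+1)+2\,\mathrm{Bin}(R)$, with independent summands, and put
$$p_j=\Pr[B=j],\qquad g_\lambda^\pm(t)=\sum_j(\pm1)^jp_jf_\lambda(t-j).$$
The parity of $B$ is a fair bit. Given that it equals $b$, the density of $B+\xi_\lambda$ is $g^+_\lambda+(-1)^bg^-_\lambda$. We abbreviate $g^\pm=g_1^\pm$.

**Lemma 2.4.** *For $\lambda\in[1-\lambda_0,1]$, we have $\|g_\lambda^+-g^+\|_1+\|g_\lambda^--\lambda g^-\|_1\le R^{-k/4}$.*

**Proof.** The Fourier transforms of the two differences have absolute values
$$|\cos\tfrac\omega2|^{k+1}|\cos\omega|^R\,|\varphi_\lambda(\omega)-\varphi_1(\omega)|,\qquad |\sin\tfrac\omega2|^{k+1}|\cos\omega|^R\,|\varphi_\lambda(\omega)-\lambda\varphi_1(\omega)|.$$
We claim that both are $O(R^{-k/3})e^{-\omega^2/4}$. If $\omega$ is farther than $R^{-1/3}$ from $\pi\mathbb Z$, then $|\cos\omega|^R$ is negligible. Otherwise $|\omega-j\pi|\le R^{-1/3}$ for some integer $j$, and there are four cases.

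- If $j=0$, use Lemma 2.3 for the first expression and the sine factor for the second.
- If $|j|=1$, use the factor $|\cos\frac\omega2|^{k+1}$ for the first. Use Lemma 2.3 and the evenness of $\psi_\lambda$ for the second.
- If $2\le|j|\le J$, use the factor $\cos^k(\omega/(2|j|))$ for both.
- If $|j|>J$, then $e^{-\omega^2/4}\le e^{-J^2}$ is negligible.

By Fourier inversion, both differences are $O(R^{-k/3})$ pointwise. They have negligible mass outside $[-R,3R]$. So their $L_1$ norms are $O(R^{1-k/3})$, which is $o(R^{-k/4})$ since $k\ge16$. ∎

Put $\beta=2\varphi_1(\pi)$. As $D\to\infty$, it converges to a constant $\beta_\infty\in(0,2^{-k/2})$. Call $\{t:|t-R|\le R^{2/3}\}$ the *bulk*. It carries all but a negligible part of the mass of $g^+$.

**Lemma 2.5.** *In the bulk, $|g^-(t)/g^+(t)-\beta\cos\pi t|\le R^{-1/8}$.*

**Proof.** Poisson summation and the zeros of $\varphi_1$ give, uniformly in $t$,
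$$\begin{aligned}\sum_jf_1(t-j)&=\sum_{l\text{ even}}\varphi_1(l\pi)e^{-il\pi t}=1+D^{-\omega(1)},\\ \sum_j(-1)^jf_1(t-j)&=\sum_{l\text{ odd}}\varphi_1(l\pi)e^{-il\pi t}=\beta\cos\pi t+D^{-\omega(1)},\end{aligned}\tag{2}$$
where the errors may have either sign.

Within $O(R^{2/3})$ of $R/2$, consecutive masses of $\mathrm{Bin}(R)$ have ratio $1+O(R^{-1/3})$. Also $\mathrm{Bin}(k+1)$ has each parity with probability $\frac12$. So for $|j-R|\le2R^{2/3}$,
$$p_j=\tfrac12\big(1+O(R^{-1/3})\big)\Pr[\mathrm{Bin}(R)=\lfloor j/2\rfloor].$$
For $t$ in the bulk, it follows that $p_{\lfloor t\rfloor}\ge\exp(-O(R^{1/3}))$, and that $p_j=p_{\lfloor t\rfloor}(1+O(R^{-2/15}))$ whenever $|j-t|\le R^{1/5}$.

The sum of $f_1(t-j)$ over all other $j$ is $\exp(-\Omega(R^{2/5}))$, because $|\xi_1-\eta_0|=O(J)$. Therefore
$$g^\pm(t)=p_{\lfloor t\rfloor}\Big(\sum_j(\pm1)^jf_1(t-j)+O(R^{-2/15})\Big),$$
and (2) finishes the proof. ∎

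### 2.3 Encoding and decoding

Let $\beta'=\beta+R^{-1/8}$. Let $\rho(t)$ be $g^-(t)/(\beta'g^+(t))$ clipped to $[-1,1]$. By Lemma 2.5, no clipping occurs in the bulk.

Since $k$ is even, the reflection $t\mapsto2R+k+1-t$ preserves the law of $B$ and reverses its parity. So it preserves $g^+$ and negates $g^-$ and $\rho$. In particular, both $g^+(1+\rho)$ and $g^+(1-\rho)$ are probability densities.

Write $Z_0=Z'+B\mathbf e_d$, where $B$ is $2U_d$ plus the coefficient of one copy of $\mathbf e_d$ in $\mathcal A_0$. This $B$ has the law defined above and is independent of $Z'$.

**Encode**$(a,b)$, for $a\in\mathbb F_2^D$ and $b\in\mathbb F_2$:

1. Draw $Z'$ conditioned on $(Z'_1,\dots,Z'_D)\equiv a \pmod 2$.
2. Draw $t$ from the density $g^+(1+\varsigma\rho)$, where $\varsigma=(-1)^{b+Z'_d}$.
3. Output $d$ copies of each of $Z'_1,\dots,Z'_D$, each copy with its own standard Gaussian added. Then output the single number $Z'_d+t$.

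**Decode** averages each set of $d$ copies, rounds, and reduces modulo 2 to obtain $z\in\mathbb F_2^D$. It *accepts* if the last number is within $1/D$ of an integer, and then takes the parity of that integer as the label.

To center the model, the encoder subtracts $\mathbf E(Z_0)_j$ from every output coordinate that comes from coordinate $j$. The decoder adds it back. We suppress this fixed shift below.

Both procedures run in polynomial time. In step 1, draw the coefficients of $\mathbf e_1,\dots,\mathbf e_D$ last, with the required parities. In step 2, use rejection sampling from $g^+$. The functions $g^\pm$ are explicit combinations of $O(R(k+1)^J)=\mathrm{poly}(D)$ Gaussian densities.

Fix a closed interval $I\subset((1-\lambda_0)\beta_\infty,\beta_\infty)$ of positive length with rational endpoints. Its length satisfies $|I|\le\min I$.

**Lemma 2.6 (Embedding Lemma).**

1. *Let $S\in\mathbb F_2^D$ have weight at least $k$, and let $\theta\in I$. The encoding of a sample of $\mathrm{LPN}(S,\theta)$ is within $3R^{-k/4}$ of some $P_A$, where $A$ has entries in $[0,1]$, at most $d^2$ rows and at most $2dR$ columns.*
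2. *Decoding the encoding of any $(a,b)$ gives $z=a$, except with negligible probability. It is accepted with probability $p_{\rm acc}\ge1/D$. Given acceptance, the label equals $b$ with probability $(1+\mu)/2$, where $\mu\ge1-1/D$. Neither $p_{\rm acc}$ nor $\mu$ depends on $(a,b)$.*

**Proof.** For the first part, put $h=(S,1)$, $b_0=\langle a,S\rangle$ and $\lambda=\theta/\beta'$. For large $D$ we have $\lambda\in[1-\lambda_0,1]$. After averaging over the label noise, the density of $t$ given $a$ and $Z'$ is
$$g^++(-1)^{b_0+Z'_d}\theta\rho g^+ .$$
In the bulk, $\theta\rho g^+=\lambda g^-$. So by Lemma 2.4, this law is within $2R^{-k/4}$ of the law of $B+\xi_\lambda$ given $B\equiv b_0+Z_d'$.

Up to that error, the encoder draws a uniform $v=(a,b_0)\in h^\perp$ and then draws $Z_0$ given $Z_0\equiv v$. It outputs noisy copies of the first $D$ coordinates, and the last coordinate plus $\xi_\lambda$. By Lemma 2.2, we may replace this draw by $Z_h$ at a further cost of $R^{-k/4}$.

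Now write each fair bit as $(1+x)/2$ for a sign $x$. Since $\mathbf EZ_h=\mathbf EZ_0$, the centered output has exactly the form $Ax+\eta$, with entries of $A$ in $[0,1]$. It has $Dd+1$ rows and at most $(k+1)d2^\nu+dR+kJ+m\le2dR$ columns.

For the second part, $z\ne a$ has probability at most $2De^{-d/8}$. Let $\Omega$ be the set of reals within $1/D$ of an integer, and let $\chi(t)=(-1)^{\mathrm{round}(t)}$ on $\Omega$. The reflection above preserves $\Omega$ and negates $\chi$ and $\rho$. Hence, using (2),
$$p_{\rm acc}=\int_\Omega g^+(1+\varsigma\rho)=\int_\Omega g^+=\frac{2+o(1)}D .$$
The decoded label agrees with $b$ exactly when $\varsigma\chi(t)=1$. So
$$\mu\,p_{\rm acc}=\int_\Omega g^+(1+\varsigma\rho)\varsigma\chi=\int_\Omega g^+\rho\chi .$$
By Lemma 2.5, $\rho\chi\ge1-O(D^{-2})$ on the part of $\Omega$ in the bulk. The rest has negligible mass. ∎

## 3 Our reduction (and notation)

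We now assemble the reduction. It uses the embedding above, and a general procedure from Section 4 that recovers a parity from any source of new samples.

**Notation.** Algorithms read and compute real numbers to polynomially many bits. The resulting errors in the distributions of the bits read can be made exponentially small, and we omit them. A vector is *$j$-sparse* with respect to a list if it is the sum of at most $j$ members of the list. The empty sum is allowed.

**Definition 3.1.** A *weak generator* with exponent $c$ runs in time $n^c$. It takes $N_0\le n^c$ samples $y_1,\dots,y_{N_0}$ of $P_A$ and outputs one point $y^*$. For all large $n$ and all $A\in[0,1]^{n\times n}$, the law of $(y_1,\dots,y_{N_0},y^*)$ must be within $1-n^{-c}$ of $P_A^{\otimes(N_0+1)}$.

Suppose a learner outputs a sampler and we draw $y^*$ from it. The distance in this definition is then the expected distance of the sampler from $P_A$. So any learner as in Theorem 1.1 gives a weak generator, even if it succeeds with only inverse polynomial probability.

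**Definition 3.2.** Let $I'\subset(0,1)$ be a closed interval of positive length. A *forger* for $I'$ is a polynomial-time algorithm that maps $N=\mathrm{poly}(D)$ pairs in $\mathbb F_2^D\times\mathbb F_2$ to one pair $(z,b)$. For all large $D$ it must satisfy two conditions.

1. The vector $z$ is never 2-sparse with respect to the input vectors.
2. For every $S$ and every $\theta\in I'$, on independent samples of $\mathrm{LPN}(S,\theta)$,
$$\big|\mathbf E(-1)^{b+\langle z,S\rangle}-\theta\big|\le5/D .$$

Given a weak generator with exponent $c$, choose an even $k\ge16c+16$ with $2^{-k/2}<\theta^*$. Put $n=R^2$, and let $I'$ be the middle third of $I$. On samples of $\mathrm{LPN}(S,\theta)$ with $\theta\in I'$, one *attempt* proceeds as follows.

**Step 1.** *Create $D^4$ groups. Independently declare each one hidden with probability $1/(D+1)$, and open otherwise. For an open group $i$, choose $S_i\in\mathbb F_2^D$ and $\theta_i\in I$ uniformly. For a hidden group, choose $\tau_i\in\mathbb F_2^D$ and $u_i\in[1-1/D,1]$ uniformly, and define $S_i=S+\tau_i$ and $\theta_i=u_i\theta$.*

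**Step 2.** *Form a training point by concatenating, for every group $i$, the encodings of $D^4$ independent samples of $\mathrm{LPN}(S_i,\theta_i)$. Call these encodings blocks. Pad the point to length $n$ with standard Gaussians. Run the weak generator on $N_0$ independent training points to obtain $y^*$.*

**Step 3.** *Decode every block of $y^*$. Call group $i$ sound if it has an accepted block, and the average of $(-1)^{b+\langle z,S_i\rangle}$ over its accepted blocks is within $2/D$ of $\theta_i$. The attempt succeeds if all of the following hold:*

- *every open group is sound;*
- *there are at least $D^3/4$ hidden groups, and each has an accepted block;*
- *no decoded vector is 2-sparse with respect to the input vectors used in this attempt.*

**Step 4.** *On success, choose a uniform hidden group $i$ and a uniform accepted block $(z,b)$ in it. Return $(z,\,b+\langle z,\tau_i\rangle)$.*

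The reduction makes $\lceil 2Dn^c\rceil$ attempts on disjoint inputs and returns the answer of the first successful one. If none succeeds, or if that answer is 2-sparse with respect to the whole input, it *falls back* on any vector that is not 2-sparse, with any label. Such a vector is easy to find, since only polynomially many are excluded.

**Explanation.** We can sample an open group ourselves. To sample a hidden group, take a new input $(a,b)$ and add to its label both $\langle a,\tau_i\rangle$ and an independent bit of bias $u_i$. So the reduction needs neither $S$ nor $\theta$. It can test soundness only for open groups. But the generator cannot be confident that any particular group is hidden, so it must get almost all groups right in order to pass.

**Theorem 3.3.** *Under the LPN assumption, there is no weak generator with any exponent $c$.*

**Proof.** Suppose there is one. By Theorem 5.3, the reduction is a forger for $I'$. We have $\max I'<\beta_\infty<2^{-k/2}<\theta^*$. Theorem 4.1 then solves LPN with bias $\theta^*$ in polynomial time. ∎

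**Corollary 3.4.** *Assume LPN and fix $\gamma<2$. Suppose an algorithm is given $\sigma\in(0,1]$ and samples of $P_A$, where $\|A\|_2\le n$ and $\sigma_{\min}(A)\ge\sigma$. It cannot, for all such inputs, construct and run a sampler at expected distance at most $\frac12$ from $P_A$ in time $\mathrm{poly}(n)\,\sigma^{-\gamma}$.*

**Proof.** Suppose it can. Given $A\in[0,1]^{n\times n}$, let $A'$ be obtained by raising every singular value below $\sigma$ to $\sigma$. Then $A'$ meets the hypotheses, and $\|A-A'\|_F^2\le n\sigma^2$.

By (1), the divergence between $\mathrm{poly}(n)\sigma^{-\gamma}$ samples of $P_A$ and as many samples of $P_{A'}$ is at most $\mathrm{poly}(n)\sigma^{2-\gamma}$. This is $o(1)$ when $\sigma$ is a small enough inverse polynomial. By Pinsker's inequality, the algorithm run on $P_A$, and stopped at its time bound, achieves distance $\frac12+o(1)$ in Definition 3.1. This contradicts Theorem 3.3. ∎

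## 4 Framework for iteratively recovering a parity from a forger

This section does not use the linear model. Its goal is the following statement.

**Theorem 4.1.** *If there is a forger for $I'$, then LPN with any constant bias $\theta^*>\max I'$ can be solved in polynomial time.*

The plan is to triple a pool of samples, keep those whose last coordinate is zero, and repeat in one dimension fewer. A forger promises nothing about the joint law of its outputs, so the main task is to show that the new pool is again nearly independent. Constants in this section may depend on the forger and its interval.

### 4.1 One round

Let $r$ be large. We use the forger in dimension $D=r^2$, where it takes $N$ inputs. Our samples lie in a dimension $p\le r$ and have secret $s\in\mathbb F_2^p$.

**Lift**$\big((a_j,b_j)_{j\le N}\big)$:

1. Choose a uniform surjective linear map $\Gamma:\mathbb F_2^D\to\mathbb F_2^p$ and a uniform $\tau\in\mathbb F_2^D$.
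2. Choose independent uniform vectors $\tilde a_j\in\Gamma^{-1}(a_j)$.
3. Run the forger on the pairs $(\tilde a_j,\,b_j+\langle\tilde a_j,\tau\rangle)$, obtaining $(z,b)$.
4. Return $(\Gamma z,\,b+\langle z,\tau\rangle)$.

The forger sees the secret $S=\Gamma^Ts+\tau$ and the original noise bits. The noise bit of the returned pair, relative to $s$, is $e^*=b+\langle z,S\rangle$. If the $a_j$ are independent and uniform, then $S,\tilde a_1,\dots,\tilde a_N$ are independent and uniform. They are also jointly **independent of $\Gamma$**.

The *type* of a run is the pair $(e^*,C)$. Here $C\subseteq[N]$ is the first set, in some fixed order, with $|C|\le r$ and $z=\sum_{j\in C}\tilde a_j$. If there is no such set, we write $C=\ast$. Note that $C\ne\ast$ implies $|C|\ge3$. Let $\mathcal T_e$ be the law of the type when the $a_j$ are uniform and the input noise vector is $e$.

A **round** takes a pool of $M$ samples, with vectors $X_1,\dots,X_M$ and noise bits $e\in\mathbb F_2^M$, and makes $K$ independent *draws*. Each draw applies Lift to the samples indexed by a uniform ordered $N$-tuple $T$ of distinct indices. Throughout, we assume
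$$N^2r^8\le M\le\mathrm{poly}(r),\qquad K\le3M .$$

For the analysis we also define an **ideal draw**. It picks $T$ and then a type $(e^*,C)\sim\mathcal T_{e_T}$, independently of $X$. Its noise bit is $e^*$. If $C=\ast$, the draw is *fresh* and its vector is a new uniform vector. Otherwise its *set* is $T(C)\subseteq[M]$, and its vector is $\sum_{j\in T(C)}X_j$.

**Lemma 4.2.** *Fix $e$, and let $X_1,\dots,X_M$ be independent and uniform. The joint law of $X$ and the $K$ outputs changes by $O(K2^{-r})$ when real draws are replaced by ideal draws.*

**Proof.** First consider one draw on uniform inputs $a=(a_1,\dots,a_N)$ with fixed noise. Let $V\subseteq[N]$ have size at most $r$. We claim that the real and ideal joint laws of $a_V$ and the output are within $16^{-r}$.

Except with probability $(N+1)^{2r}2^{-D}$, every $2r$ or fewer of the $\tilde a_j$ are linearly independent. Condition on such $\tilde a_j$, on $S$, and on the forger's coins. This fixes $z$ and the type, and leaves $\Gamma$ uniform. At a cost of $2^{p-D}$, replace $\Gamma$ by a uniform linear map that need not be surjective.

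- If $C=\ast$, then $z$ lies outside the span of $\tilde a_V$. So $a_V=\Gamma\tilde a_V$ and $\Gamma z$ are independent and uniform.
- Otherwise $a_{V\cup C}$ is uniform and $\Gamma z=\sum_{j\in C}a_j$.

Both cases agree with the ideal draw. Since $D=r^2$ and $N=\mathrm{poly}(r)$, the claim follows.

Now fix one of the at most $2^{r+1}$ possible outputs. Let $\delta_T(X_T)\in[-1,1]$ be its real probability minus its ideal probability, given $T$ and $X$. For two tuples $T,T'$, the variables $\delta_T$ and $\delta_{T'}$ are independent given the vectors they share. If they share at most $r$ vectors, the claim gives
$$|\mathbf E\,\delta_T\delta_{T'}|\le\mathbf E\big|\mathbf E[\delta_T\mid X_{T\cap T'}]\big|\le2\cdot16^{-r}.$$
Two random tuples share more than $r$ indices with probability at most $(N^2/M)^r\le16^{-r}$. Hence
$$\mathbf E_X\big(\mathbf E_T\,\delta_T\big)^2\le3\cdot16^{-r}.$$

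Take square roots and sum over outputs. The laws of a real and an ideal draw given $X$ are then at expected distance $O(2^{-r})$. The $K$ draws are independent given $X$, so the lemma follows. ∎

Put $q=(1-\max I')/4$. Call $e$ *balanced* if each of the values $0$ and $1$ occurs at least $\frac32qM$ times. For independent noise bits with bias in $I'$, this fails with probability $\exp(-\Omega(M))$.

The *profile* of an ideal draw records its noise bit, whether it is fresh, and how many members of its set have noise $0$ and noise $1$.

**Claim 4.3.** *Condition on a balanced $e$ and on all profiles. The sets of the nonfresh draws are independent. Their elements can be revealed one at a time so that each, given all earlier ones, is uniform on at least $qM$ indices.*

**Proof.** The draws are independent given $e$. The law of a draw's noise bit and set is invariant under permutations of $[M]$ that preserve $e$. So each set is uniform among those with its profile. Reveal it by sampling without replacement from the two noise classes. At least $\frac32qM-r\ge qM$ choices remain at each step. ∎

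Call a forger *strong* if, in addition, its output is $\sqrt D$-sparse with probability at most $1/D$, for every $S$ and every $\theta\in I'$. Fix a constant $\kappa>0$ such that $1/\kappa$ is an integer and $3\kappa(12/q)^{3/2}\le\frac12$.

**Lemma 4.4.** *Let the pool consist of independent samples of $\mathrm{LPN}(s,\theta)$ with $\theta\in I'$. Suppose that $K\le\kappa M$, or that the forger is strong. Then the output of the round is within $O(r^{-4})$ of a mixture of laws $\mathrm{LPN}(s,\theta')^{\otimes K}$ with $|\theta'-\theta|\le6/r^2$.*

**Proof.** By Lemma 4.2, we may use ideal draws. Given $e$, their noise bits are independent with a common bias $\theta'(e)$. This is an average over $T$ of a function of $e_T$ with values in $[-1,1]$. Terms with disjoint tuples are independent, so its variance is at most $N^2/M\le r^{-8}$. Its mean is within $5/D$ of $\theta$. By Chebyshev's inequality, $|\theta'(e)-\theta|\le6/D$ except with probability $r^{-4}$.

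For a strong forger, the same argument shows that, except with probability $r^{-4}$ over $e$, a draw is nonfresh with probability at most $2/D$. A Chernoff bound then limits the number of nonfresh draws. So under either hypothesis, except with probability $O(r^{-4})$, the vector $e$ is balanced and at most $\kappa M$ draws are nonfresh. Condition on such an $e$ and such profiles.

We show that the sets are probably linearly independent, as vectors in $\mathbb F_2^M$. Fix $j$ of them, and reveal all but the last three elements of each. Each of the remaining $3j$ steps flips one coordinate of their sum. For the sum to end at zero, its weight must stay at most $3j$, and at least half of the steps must reduce it. By Claim 4.3, a step from weight at most $3j$ reduces the weight with probability at most $3j/(qM)$. So the sum vanishes with probability at most
$$2^{3j}\Big(\frac{3j}{qM}\Big)^{3j/2}=\Big(\frac{12j}{qM}\Big)^{3j/2}.$$
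The probability of any linear dependence is therefore at most
$$\sum_{1\le j\le\kappa M}\Big(\frac{3\kappa M}j\Big)^j\Big(\frac{12j}{qM}\Big)^{3j/2}\le\sum_{j\ge1}2^{-j}\sqrt{j/M}=O(r^{-4}).$$

The tuples and types are independent of $X$. Given any tuples and types whose sets are linearly independent, the $K$ output vectors are independent and uniform. So, at a cost of $O(r^{-4})$, we may replace them by uniform vectors that are independent of each other and of the output noise bits. ∎

### 4.2 Many rounds

Without strength, Lemma 4.4 only allows the pool to shrink. Logarithmically many shrinking rounds are affordable, however, and they produce a strong forger.

**Lemma 4.5.** *If there is a forger for $I'$, then there is a strong forger for every closed interval of positive length in the interior of $I'$.*

**Proof.** We build the new forger in dimension $r$, using the old one in dimension $r^2$ with $p=r$. Run $\ell=\lceil\log_3r\rceil$ rounds, with pool sizes
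$$M_i=\kappa^{i-\ell}N^2r^8\qquad(0\le i\le\ell).$$
The input is pool $0$, and $M_0=\mathrm{poly}(r)$. Return the first sample of pool $\ell$, falling back as in Section 3 if its vector is 2-sparse.

By induction and Lemma 4.4, pool $i$ is within $O(ir^{-4})$ of a mixture of independent LPN samples with bias within $6i/r^2$ of $\theta$. For large $r$, these biases stay in $I'$. Applying Lemma 4.2 to each round, the whole sequence of pools is within $O(\ell^2r^{-4})$ of the sequence produced by ideal draws. We analyze the ideal sequence. Its pools are all balanced, except with probability $O(\ell^2r^{-4})$.

Condition on the initial noise and on the profiles in all rounds. The types in a round depend on earlier rounds only through their noise bits. So Claim 4.3 still holds in each round, and sets in different rounds are independent.

Trace the output vector backward. Suppose it has been written as the sum of $j$ distinct members of pool $i$. If one of them is fresh, the output vector is uniform and independent of the input, and we stop.

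Otherwise, replace each member by its set. Let $j'=\min(j,r)$, and reveal all these sets except for the last three elements of $j'$ of them. If the sum now has weight at least $6j'$, its final weight is at least $3j'$. If not, its weight stays below $9r$, and all $3j'$ remaining steps increase it, except with probability $27r^2/(qM_{i-1})$. So, except with that probability, the output is a sum of at least $3\min(j,r)$ members of pool $i-1$.

After $\ell$ steps, either we have stopped, or the output is the sum of at least $r$ input vectors, with an index set independent of those vectors. In both cases it equals any given sum of at most $\sqrt r$ inputs with probability $2^{-r}$. So the real output is $\sqrt r$-sparse with probability at most
$$(M_0+1)^{\sqrt r}2^{-r}+O(\ell^2r^{-4})=O(\ell^2r^{-4})\le1/r .$$
This also bounds the probability of falling back. The output bias is within $6\ell/r^2+O(\ell^2r^{-4})\le5/r$ of $\theta$. ∎

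**Proof of Theorem 4.1.** Take a strong forger from Lemma 4.5. Let the LPN secret have length $r$. Flip labels at random to bring the bias to a constant in the interior of the strong forger's interval. Start with a pool of $M=N^2r^8$ samples.

For $p=r,r-1,\dots,2$, run a round with $K=3M$. Keep the first $M$ outputs whose $p$th coordinate is zero, and delete that coordinate.

Among $3M$ independent LPN samples there are $M$ such samples, except with probability $\exp(-\Omega(M))$. They are independent LPN samples for the secret $(s_1,\dots,s_{p-1})$, with the same bias. By Lemma 4.4, each round therefore adds $O(r^{-4})$ to the distance from a mixture of such pools. The bias moves by at most $6/r$ in total, so it stays in the interval.

When $p=1$, the majority label among samples with $a=1$ is $s_1$. The total failure probability is $O(r^{-3})$. Repeating with each coordinate placed first recovers $s$ with probability $1-O(r^{-2})$. ∎

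## 5 Forging with a generator for the linear model

It remains to check that the reduction of Section 3 satisfies Definition 3.2. Fix $S$ and $\theta\in I'$. For large $D$, every $\theta_i$ lies in $I$.

**Lemma 5.1.** *An attempt succeeds with probability at least $n^{-c}/2$.*

**Proof.** Except with negligible probability, there are at least $D^3/4$ hidden groups and every $S_i$ has weight at least $k$. Condition on such an outcome of Step 1. Let $\Pi$ be the law of a training point.

By Lemma 2.6, $\Pi$ is within $\delta=3D^8R^{-k/4}$ of $P_A$, where $A$ is block diagonal and padded with zeros. Its blocks occupy at most $D^8d^2\le n$ rows and $2D^8dR\le n$ columns, so $A\in[0,1]^{n\times n}$. The joint law of the training points and $y^*$ is therefore within
$$1-n^{-c}+(2N_0+1)\delta\le 1-(1-o(1))\,n^{-c}$$
of $\Pi^{\otimes(N_0+1)}$. Here we used $R^{-k/4}\le n^{-2c}R^{-4}$.

Let $\mathcal E$ be the event that every group is sound, and that no vector decoded from $y^*$ is 2-sparse with respect to the vectors decoded from the training points. Under $\Pi^{\otimes(N_0+1)}$, the following hold except with negligible probability.

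- Every group has at least $D^3/2$ accepted blocks, since $p_{\rm acc}\ge1/D$.
- The average in group $i$ is within $1/D$ of $\mu\theta_i$, by Hoeffding's inequality. It is therefore within $2/D$ of $\theta_i$.
- No vector decoded from $y^*$ is 2-sparse. Up to negligible error, these vectors are uniform and independent of the training points.

So $\mathcal E$ has probability at least $(1-o(1))n^{-c}$ in the actual attempt. Except with negligible probability, the vectors decoded from the training points include all the input vectors that were used. In that case $\mathcal E$ implies success. ∎

**Lemma 5.2.** *Given that an attempt succeeds, the noise bit of its answer has bias within $4/D$ of $\theta$.*

**Proof.** Whether group $i$ is hidden or open, $S_i$ is uniform and independent of $\theta_i$. For an open group, $\theta_i$ has density $1/|I|$ on $I$. For a hidden group, its density is at most $D/\theta\le D/|I|$. The prior odds of being hidden are $1:D$. So given all pairs $(S_i,\theta_i)$, the groups are hidden independently, each with probability at most $\frac12$.

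Given these pairs, the training points and $y^*$ are independent of which groups are hidden. The pairs and $y^*$ determine which groups are unsound, and success requires every unsound group to be hidden. So the probability of success with at least $D$ unsound groups is at most $2^{-D}$. By Lemma 5.1, this remains negligible after conditioning on success.

If fewer than $D$ groups are unsound, Step 4 picks an unsound group with probability at most $4/D^2$. If it picks a sound group $i$, the noise bit of the answer is
$$b+\langle z,\tau_i\rangle+\langle z,S\rangle=b+\langle z,S_i\rangle .$$
Over the choice of block, its bias is within $2/D$ of $\theta_i$. Also $|\theta_i-\theta|\le1/D$. The total error is at most $3/D+O(D^{-2})\le4/D$. ∎

**Theorem 5.3.** *The reduction of Section 3 is a forger for $I'$.*

**Proof.** Since $k$ is a constant, it runs in time $\mathrm{poly}(D)$. Its output is never 2-sparse, by construction.

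The attempts are independent and identically distributed. By Lemma 5.1, they all fail with probability at most $e^{-D}$. The answer of the first successful attempt has the law described in Lemma 5.2.

That answer is not 2-sparse with respect to the inputs of its own attempt. Now fix any attempt, and any sum of at most two input vectors that involves a vector from another attempt. The sum is uniform and independent of the fixed attempt, so it equals that attempt's answer with probability at most $2^{-D}$. A union bound shows that falling back has negligible probability. The output bias is therefore within $5/D$ of $\theta$. ∎

## Conclusions

Nondegeneracy assumptions in ICA are usually justified by identifiability. Under LPN, they are needed even when the only goal is to imitate the data.

Our hard matrices are specially constructed and highly overcomplete. Their norm grows polynomially, and the construction uses the discreteness of the sources. Can $P_A$ be learned in polynomial time for every $A$ of constant operator norm? Does hardness persist for sources that are uniform on an interval, where there is no lattice in which to hide a parity? Finally, our lower bound is only superpolynomial, and we do not know whether a quasi-polynomial algorithm exists for all $A$.
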